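# Worst-Case Objective Ratios of Data-Driven Projections in Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much of the optimal value of a linear program (LP) survives when its $n$ variables are reduced to $k$? Sakaue and Oki proposed learning an $n\times k$ projection matrix from past instances and bounded the amount of data needed to approach the best such matrix. This paper asks how good the best matrix is, when the feasible region is fixed and the cost vector is random. For packing LPs, it always retains a $k/n$ fraction of the expected optimal value. We show that this proportional law fails even for LPs with only $2n+1$ constraints: for every $k\le n/10$, there is such an LP on which every $k$-dimensional affine subspace retains an $O(k^{27/28}/n)$ fraction. With no limit on the number of constraints, the worst-case fraction is $\tilde\Theta(\sqrt k/n)$, where the tilde hides logarithmic factors. Centrally symmetric regions with few constraints behave very differently: with $m$ constraints, the worst-case fraction is $\Theta(\sqrt{k/(n\log m)})$ for $n^2\le m\le 2^n$ and $k\le n/\log m$. Both tight rates are attained by preconditioned Gaussian projections.

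## 1 Introduction

Many applications solve an LP repeatedly over one feasible region with changing costs. Restricting the variables to a low-dimensional subspace makes each LP smaller, whichever solver is used. Such subspaces were first chosen at random [2, 19, 23]. Sakaue and Oki [20] proposed learning them from data, and proved that the empirical performance of every projection matrix converges uniformly to its expected performance.

A generalization bound compares the learned matrix with the best matrix. It leaves open how the best matrix compares with the original LP. The experiments in [20] suggest that this gap varies widely. With up to 10% of the dimensions, learned projections reached about 95–99% of the optimal value on seven datasets, but only about 51% on the eighth. It is therefore natural to ask what a projection can guarantee, given unlimited data and training time. In particular, *is a $k/n$ fraction of the dimensions always worth about a $k/n$ fraction of the objective?*

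### 1.1 Our contribution

We answer this question in the negative and study how the guarantee depends on the feasible region. The table summarizes the worst-case *objective ratio* of the best projection for $k\le n/10$.

| Region | Number of constraints $m$ | Worst-case ratio |
|---|---|---|
| Packing (elementary; Remark 3.3) | unrestricted | $k/n$ |
| Centrally symmetric | $n^2\le m\le 2^n$, with $k\le n/\log m$ | $\Theta(\sqrt{k/(n\log m)})$ |
| General | $2n+1$ | between $\tilde\Omega(\sqrt k/n)$ and $O(k^{27/28}/n)$ |
| General | unrestricted | $\tilde\Theta(\sqrt k/n)$ |

**Guarantees.** Every polytope has a base point and a random projection that retain an $\Omega(\sqrt k/(n\sqrt{\log n}))$ fraction for every cost vector (Theorem 4.2). The bound involves no condition number. For symmetric regions we obtain $\Omega(\sqrt{k/(n\log m)})$, which is optimal up to a constant factor in the range shown above (Theorem 4.3).

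**Hard instances.** We prove a nearly matching $O(\sqrt{k\log(2k)}/n)$ bound for general regions (Theorem 5.4). Thus, in the worst case, $k$ learned columns are worth only about $\sqrt k$ times one column. Our main construction shows that $2n+1$ constraints already break the proportional law by a power of $k$ (Theorem 5.7). At $k=\lfloor n/10\rfloor$, its ratio is $O(n^{-1/28})$, whereas every symmetric region with as few constraints admits the ratio $\Omega(1/\sqrt{\log n})$. The key step is Lemma 5.6, which shows that linearly many inequalities can confine a polytope near the convex hull of superlinearly many nearly orthogonal vectors. These bounds apply to every method of learning a shared projection, with any amount of data.

### 1.2 Related work

**Random projections for LPs.** Guarantees for random aggregation and column sampling appear in [2, 8, 19, 23]. D'Ambrosio et al. [7] and Vu et al. [22] restore feasibility by scaling toward an interior point, as we do in Lemma 4.1. Vu et al. [22] also bound the loss of a Gaussian subspace from below. These bounds depend on quantities such as solution norms, slacks, and singular values. Ours depend only on $n$, $k$, and $m$, and our negative results hold for all subspaces.

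**Data-driven projections.** The approach of [20] has been extended to instance-dependent matrices [13] and quadratic programs [18]. Ye, Amin, and Ozdaglar [25] and Ye and Bennouna [26] study fixed regions, as we do. They learn the directions needed to preserve optimal solutions exactly, which may number $n$. We study what can be retained with fewer directions.

**Convex geometry.** Gluskin [11] and Szarek [21] used random polytopes to construct normed spaces in which all linear projections of intermediate rank have large norm. Section 5.2 follows their idea. We need a different property, because the solution of a projected LP need not be a linear function of the original solution. Moreover, no symmetric polytope with polynomially many facets can give Theorem 5.7 for $k=\Theta(n)$, by Theorem 4.2. Our sparse construction uses the point–line geometry behind Wenger's graphs [24], and its inequalities resemble those of the fundamental cone in LP decoding [9, 15]. Mean widths of sections, which correspond to rotation-invariant costs, are studied in [1].

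**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_*$ for the nuclear norm. The unit $\ell_1$-, $\ell_2$-, and $\ell_\infty$-balls are $B_1$, $B_2$, and $B_\infty$. Let $h_K(c)=\max_{x\in K}c^\top x$, $[n]=\{1,\dots,n\}$, and $x(S)=\sum_{w\in S}x_w$. A *projector* is an orthogonal projection matrix. Logarithms are natural, and all implied constants are absolute.

## 2 Projected LPs over a fixed region

We consider LPs of the form $\max\{c^\top x: Ax\le b\}$ under the following assumption.

**Assumption 2.1.** The region $K=\{x\in\mathbb R^n:Ax\le b\}$ is bounded, has nonempty interior, and is the same for all instances.

As in [20], a base point $x_0\in K$ plays the role of the origin. For $P\in\mathbb R^{n\times k}$ with $1\le k\le n$, the optimal values of the projected and original LPs are
$$u(P,c)=\max\{c^\top Py: x_0+Py\in K\},\qquad \mathrm{opt}(c)=h_K(c)-c^\top x_0 .$$
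They satisfy $0\le u(P,c)\le \mathrm{opt}(c)$.

**Remark 2.2 (Why the region is fixed).** Six of the eight datasets in [20] vary only the costs. If the region varies freely, no guarantee is possible: a fixed proper subspace almost surely meets a segment $[0,v]$ with uniformly random direction only at $0$.

## 3 Worst-case objective ratio

Let $\mathcal D$ range over cost distributions with finite first moment and $\mathbb E\,\mathrm{opt}(c)>0$. Define
$$\rho_k(K)=\sup_{x_0\in K}\ \inf_{\mathcal D}\ \sup_{P\in\mathbb R^{n\times k}}\ \frac{\mathbb E_{c\sim\mathcal D}\,u(P,c)}{\mathbb E_{c\sim\mathcal D}\,\mathrm{opt}(c)} .$$
The matrix $P$ is chosen with full knowledge of $\mathcal D$. Our hard instances even allow $x_0$ to depend on $\mathcal D$, because they take the following form.

**Definition 3.1.** A pair $(K,\mathcal D)$ with $0\in K$ is *$\varepsilon$-hard for $k$* if $\mathbb E\,c=0$, $\mathbb E\,h_K(c)>0$, and
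$$\mathbb E\,h_{K\cap F}(c)\le\varepsilon\,\mathbb E\,h_K(c)$$
for every linear subspace $F$ of dimension at most $k+1$.

For such a pair, every choice of $x_0$ and $P$ has ratio at most $\varepsilon$. Indeed, $\mathbb E\,c^\top x_0=0$, and we may take $F$ to be the span of $x_0$ and the columns of $P$.

To control all subspaces at once, we use the following instance of Lewis's lemma [16]. We include its short proof.

**Lemma 3.2.** Let $F$ be an $r$-dimensional subspace of $(\mathbb R^p)^J$. There are $G_1,\dots,G_J\in\mathbb R^{p\times r}$ with $\sum_j\|G_j\|_*\le r$ such that every $(z_1,\dots,z_J)\in F$ with $\sum_j\|z_j\|\le1$ satisfies $z_j\in G_jB_2$ for all $j$.

*Proof.* Assume $r\ge1$. Among linear maps $y\mapsto(G_jy)_j$ from $\mathbb R^r$ to $F$ with $\sum_j\|G_j\|_*\le r$, choose one with the largest absolute determinant in a fixed basis of $F$. This map is invertible.

Fix $y$ and $\delta>0$. Replacing each $G_j$ by $G_j(I+\delta yy^\top)$ multiplies the determinant by $1+\delta\|y\|^2$. It increases the sum of nuclear norms by at most $\delta\|y\|\sum_j\|G_jy\|$. After rescaling, maximality gives
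$$1+\delta\|y\|^2\le\Big(1+\frac{\delta\|y\|}{r}\sum_j\|G_jy\|\Big)^r .$$
Letting $\delta\to0$ yields $\|y\|\le\sum_j\|G_jy\|$, which proves the claim. ∎

**Remark 3.3 (The proportional law).** Consider a packing LP with $x_0=0$. An optimal solution stays feasible when all but $k$ random coordinates are set to zero, so a $k/n$ ratio is always attainable.

This is tight for the simplex $\Delta=\{x\ge0:\sum_ix_i\le1\}$ with $c$ uniform on the standard basis vectors $e_i$. Indeed, Lemma 3.2 with $p=1$ gives $\sum_ih_{\Delta\cap F}(e_i)\le\dim F$. The same inequality shows that $\Delta$, with $c$ uniform on $\{\pm e_i\}$, is $(k+1)/n$-hard for $k$.

## 4 Lower bounds on the objective ratio

This section constructs random matrices that depend only on $K$ and satisfy $\mathbb E_P\,u(P,c)\ge\rho\cdot\mathrm{opt}(c)$ for all $c$. Averaging over $\mathcal D$ then gives $\rho_k(K)\ge\rho$.

The idea is that a Gaussian subspace contains a multiple of the optimal solution plus Gaussian noise. Scaling this vector toward the base point makes it feasible. Let $\|x\|_K=\inf\{t>0:x\in tK\}$ denote the gauge of $K$.

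**Lemma 4.1.** Suppose that $x_0=0$ is interior to $K$, that $K\subseteq RB_2$, and that $\mathbb E\|g\|_K\le M$ for a standard Gaussian vector $g$. If $P$ has independent standard Gaussian entries, then for every $c$,
$$\mathbb E_P\,u(P,c)\ge\frac{3}{64}\cdot\frac{\sqrt k}{\sqrt k+8RM}\cdot\mathrm{opt}(c).$$

*Proof.* Assume $c\neq0$, and let $x\ne0$ be an optimal solution. The vector $\xi=P^\top x/\|x\|$ is standard Gaussian in $\mathbb R^k$. For $y=\xi/\|\xi\|$, we have
$$Py=\frac{\|\xi\|}{\|x\|}\,x+g',$$
where $g'$ is standard Gaussian in $x^\perp$ and independent of $\xi$.

Jensen's inequality gives $\mathbb E\|g'\|_K\le M$. By Markov's inequality and symmetry, both $\|g'\|_K\le4M$ and $c^\top g'\ge0$ hold with probability at least $1/4$. Independently, $\|\xi\|\ge\sqrt k/2$ with probability at least $3/16$, by the Paley–Zygmund inequality.

On these events, $Py/(\|\xi\|/\|x\|+4M)$ belongs to $K$. Its objective value is at least
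$$\frac{\|\xi\|}{\|\xi\|+4M\|x\|}\,\mathrm{opt}(c)\ge\frac{\sqrt k}{\sqrt k+8RM}\,\mathrm{opt}(c).\qquad∎$$

Since $\rho_k(K)$ is affinely invariant, we may choose coordinates that make $RM$ small. We use John's theorem [14] in two forms, for a convex body $Q\subseteq\mathbb R^r$.

First, suppose that $B_2$ is the minimum-volume ellipsoid containing $Q$. Then there are at most $r(r+3)/2$ unit vectors $x^j\in Q$ and weights $\beta_j>0$ with
$$\sum_j\beta_jx^j(x^j)^\top=I,\qquad\sum_j\beta_jx^j=0,\qquad\sum_j\beta_j=r.\tag{1}$$
Second, suppose that $B_2$ is the maximum-volume ellipsoid contained in $Q$. Then $Q\subseteq rB_2$, and $Q\subseteq\sqrt rB_2$ if $Q$ is centrally symmetric.

**Theorem 4.2.** Every $K$ satisfies
$$\rho_k(K)=\Omega\Big(\frac{\sqrt k}{n\sqrt{\log (2n)}}\Big).$$
If $K$ is centrally symmetric and has $m$ constraints, then $\rho_k(K)=\Omega\big(\sqrt{k/(n\log m)}\big)$.

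*Proof.* For the first claim, make $B_2$ the minimum-volume ellipsoid containing $K$, so that $R=1$. Let $\eta=\max_j|g^\top x^j|$. By (1),
$$g=\sum_j\beta_j(g^\top x^j+\eta)\,x^j .$$
The coefficients are nonnegative and sum to $n\eta$. Hence $\mathbb E\|g\|_K\le n\,\mathbb E\eta=O(n\sqrt{\log(2n)})$. (Barthe [3] proved the sharp form of this estimate.) Now apply Lemma 4.1.

For the second claim, make $B_2$ the maximum-volume ellipsoid in $K$, so that $R=\sqrt n$. The constraints can be written as $a_j^\top x\le1$ with $\|a_j\|\le1$. Hence $\mathbb E\|g\|_K=\mathbb E\max_ja_j^\top g\le\sqrt{2\log m}$, and Lemma 4.1 applies again. ∎

For a general $K$, the inscribed ellipsoid gives $\Omega(\sqrt k/(n\sqrt{\log m}))$ by the same argument. This version is useful because that ellipsoid can be approximated from $(A,b)$ by convex programming [5].

The symmetric bound has the right order, including its logarithmic factor. The proof is in Appendix A.

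**Theorem 4.3.** Let $n$ be sufficiently large and $n^2\le m\le2^n$. There is a pair $(K,\mathcal D)$, with $K$ centrally symmetric and defined by at most $m$ constraints, that is $O\big(k/n+\sqrt{k/(n\log m)}\big)$-hard for every $k$. Consequently, for $k\le n/\log m$, the infimum of $\rho_k$ over such regions is $\Theta\big(\sqrt{k/(n\log m)}\big)$.

## 5 Upper bounds on the objective ratio

We first outline the construction. We build a *gadget* of dimension $O(k)$ with many nearly orthogonal solutions, such that any $(k+1)$-dimensional subspace achieves only an $O(\theta)$ fraction for most of them. We then let $\Theta(n/k)$ copies share one budget.

A cost vector rewards one solution in one copy and charges $\Theta(\theta)$ per unit of budget spent on that copy. The original LP hardly notices this charge, but it cancels almost all the gain of the projected LP. The charge is refunded evenly over the copies so that the costs have mean zero. The resulting ratio is $O(\theta k/n)$.

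### 5.1 From gadgets to hard instances

**Definition 5.1.** Unit vectors $v_1,\dots,v_N\in\mathbb R^p$ are *$\theta$-rigid* if the following two conditions hold.

1. $|v_i^\top v_{i'}|\le\theta$ for all $i\neq i'$.
2. For every projector $\Pi$ of rank $r\le p/4$, all but at most $\theta^2Nr/p$ indices $i$ are *good for $\Pi$*, meaning that
$$v_i^\top\Pi v_i\le3/4\qquad\text{and}\qquad|v_i^\top\Pi v_{i'}|\le\theta\ \text{ for all }i'\ne i.$$

Let $V=\mathrm{conv}\{\pm v_i\}$. A *$\theta$-gadget* consists of such vectors, a full-dimensional polyhedral cone $C\subseteq\mathbb R^d$, a linear function $t$ that is positive on $C\setminus\{0\}$, and a linear map $z:\mathbb R^d\to\mathbb R^p$, such that
$$V\subseteq\{z(x):x\in C,\ t(x)=1\}\subseteq2V+\theta B_2.\tag{2}$$

**Lemma 5.2.** Suppose there is a $\theta$-gadget with $0<\theta\le1/50$, $p\ge4(k+1)$, and $d\le n$, whose cone is defined by $m_0$ inequalities. Let $J=\lfloor n/d\rfloor$. Then there is a pair in $\mathbb R^n$ that is $(112\,\theta d/n)$-hard for $k$ and has $Jm_0+1+2(n-Jd)$ constraints.

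*Proof.* We first show that if $i$ is good for $\Pi$, then
$$\zeta\in2V+\theta B_2\ \text{ and }\ \|\zeta-\Pi\zeta\|\le\theta\quad\Longrightarrow\quad|v_i^\top\zeta|\le25\theta.\tag{3}$$
By symmetry, assume $\alpha=v_i^\top\zeta\ge0$. Write $\zeta=\sum_{i'}\lambda_{i'}v_{i'}+e$ with $\|\lambda\|_1\le2$ and $\|e\|\le\theta$. Condition 1 gives $\lambda_i\le\alpha+3\theta$. Since $i$ is good,
$$\alpha\le v_i^\top\Pi\zeta+\theta\le\tfrac34(\alpha+3\theta)+2\theta+\theta+\theta .$$
Rearranging proves (3).

Next, we define the instance. For $x_1,\dots,x_J\in\mathbb R^d$, write $t_j=t(x_j)$ and $z_j=z(x_j)$. Let
$$K=\Big\{(x_1,\dots,x_J)\in C^J:\sum_jt_j\le1\Big\}\times[0,1]^{n-Jd}.$$
This polytope satisfies Assumption 2.1 and has the stated number of constraints. Draw $(j,i,s)$ uniformly from $[J]\times[N]\times\{\pm1\}$, and define $c$ by
$$c^\top x=s\,v_i^\top z_j-25\theta\,t_j+\frac{25\theta}{J}\sum_{j'}t_{j'} .$$
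Then $\mathbb E\,c=0$. The left inclusion in (2) gives $h_K(c)\ge1-25\theta\ge1/2$.

Fix a subspace $F$ of dimension at most $k+1$. We have $h_{K\cap F}(c)\le f_{j,i}+25\theta/J$, where
$$f_{j,i}=\max_{x\in K\cap F}\big(|v_i^\top z_j|-25\theta\,t_j\big)\ge0 .$$
By (2), $\|z_j\|\le3t_j$ on $K$. Apply Lemma 3.2 to the image of $F$ under $x\mapsto(z_j)_j$. This gives matrices $G_j$ of rank at most $k+1$ such that $\sum_j\|G_j\|_*\le k+1$ and $z_j\in3G_jB_2$ for all $x\in K\cap F$.

For $\tau>0$, let $\Pi_{j,\tau}$ project onto the left singular vectors of $G_j$ whose singular values exceed $\theta\tau/9$. Its rank $r_j(\tau)$ is at most $p/4$.

Suppose that $f_{j,i}>\tau$, and let $x$ attain the maximum. Then $3t_j\ge\|z_j\|>\tau$. The vector $\zeta=z_j/t_j$ lies in $2V+\theta B_2$ and satisfies
$$\|\zeta-\Pi_{j,\tau}\zeta\|\le\frac{3\cdot\theta\tau/9}{t_j}\le\theta,\qquad|v_i^\top\zeta|>25\theta .$$
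By (3), $i$ is not good for $\Pi_{j,\tau}$. Therefore,
$$\mathbb E_i\,f_{j,i}=\int_0^\infty\Pr_i[f_{j,i}>\tau]\,d\tau\le\frac{\theta^2}{p}\int_0^\infty r_j(\tau)\,d\tau=\frac{9\theta}{p}\|G_j\|_* .$$
Averaging over $j$ gives $\mathbb E f_{j,i}\le9\theta(k+1)/(pJ)\le3\theta/J$. Hence $\mathbb E\,h_{K\cap F}(c)\le28\theta/J$. The claim follows from $h_K(c)\ge1/2$ and $J\ge n/(2d)$. ∎

### 5.2 Rigidity from random signs

Both of our gadgets obtain their rigidity from random signs. The supports of the vectors may be prescribed arbitrarily.

**Lemma 5.3.** Let $N\ge2$, let $S_1,\dots,S_N\subseteq[p]$ have size $\ell$, and let $T$ be a positive integer. Let the vectors $v_i$ have independent uniform entries $\pm1/\sqrt\ell$ on $S_i$ and zeros elsewhere. Put
$$\mu=\frac1{\sqrt T}+16\sqrt{\frac{\log N}{\ell}},\qquad d_i(\Pi)=\frac1\ell\sum_{a\in S_i}\Pi_{aa}.$$
With probability at least $9/10$, for every $r$ and every projector $\Pi$ of rank $r$, all but at most $3Tr$ indices $i$ satisfy

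- (a) $v_i^\top\Pi v_i\le d_i(\Pi)+\mu$, and
- (b) $|v_i^\top\Pi v_{i'}|\le\mu$ for all $i'\ne i$.

*Proof.* We use concentration for convex functions [4, Theorem 6.10]. If $\Phi$ is convex and $\Lambda$-Lipschitz on a cube $[-1,1]^\nu$ and its arguments are independent, then
$$\Pr[\Phi>\mathbb E\Phi+\delta]\le e^{-\delta^2/(8\Lambda^2)}.$$

Fix $r\ge1$ and put $h=Tr$. We may assume $h\le N$. For a set $I\subseteq[N]$ of size $h$, consider two kinds of families $(Y_i)_{i\in I}$:

- $Y_i=v_iv_i^\top-\mathbb E\,v_iv_i^\top$;
- $Y_i=s_iv_iv_{\sigma(i)}^\top$, for fixed signs $s_i$ and a fixed map $\sigma:I\to[N]\setminus I$.

There are at most $N^h+N^h(2N)^h\le N^{4h}$ families in total. For each family, let $\Phi=\max_\Pi\sum_{i\in I}\langle\Pi,Y_i\rangle$, where $\Pi$ ranges over projectors of rank $r$.

Condition on the vectors indexed outside $I$. The $Y_i$ are then independent and centered, and $\mathbb E\|Y_i\|_F^2\le1$. Since $\|\Pi\|_F=\sqrt r$, we get $\mathbb E\Phi\le\sqrt{rh}=h/\sqrt T$.

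Each term $\langle\Pi,Y_i\rangle$ is convex and $2$-Lipschitz in $v_i\in B_2$. Thus $\Phi$ is convex and $2\sqrt{h/\ell}$-Lipschitz in the random signs. Taking $\delta=16h\sqrt{(\log N)/\ell}$ gives $\Pr[\Phi>h\mu]\le N^{-8h}$. Consequently, with probability at least $1-\sum_{h\ge1}N^{-4h}\ge9/10$, we have $\Phi\le h\mu$ for all ranks and all families. Assume this event, and fix $\Pi$ of rank $r$.

Since $d_i(\Pi)=\langle\Pi,\mathbb E\,v_iv_i^\top\rangle$, the first kind of family shows that fewer than $h$ indices violate (a).

For (b), join distinct $i$ and $i'$ by an edge if $|v_i^\top\Pi v_{i'}|>\mu$. Suppose that at least $2h$ vertices are non-isolated. Two-color a spanning forest of these vertices, and let $I$ consist of $h$ vertices from the larger color class. Every $i\in I$ has a neighbor $\sigma(i)\notin I$. Suitable signs $s_i$ then give $\Phi>h\mu$, a contradiction. Hence fewer than $2h$ indices violate (b). ∎

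### 5.3 LPs with many constraints

If the number of constraints is unrestricted, the cone over $V$ itself can serve as the gadget.

**Theorem 5.4.** For $1\le k\le n/10$, there is a pair in $\mathbb R^n$ with at most $n(2k)^{O(k)}$ constraints that is $O(\sqrt{k\log(2k)}/n)$-hard for $k$. Consequently,
$$\inf_K\rho_k(K)=\tilde\Theta(\sqrt k/n).$$

*Proof.* For bounded $k$, use the simplex in Remark 3.3. We may therefore assume that $k$ is large. Put $p=4(k+1)$ and $\theta=30\sqrt{(\log p)/p}\le1/50$.

Apply Lemma 5.3 with $N=p^3$, $S_i=[p]$, and $T=p$. Then $\mu\le\theta$, $d_i(\Pi)=r/p$, and $3Tr\le\theta^2Nr/p$. Thus condition 2 of Definition 5.1 holds with probability at least $9/10$. Condition 1 holds with probability $1-o(1)$ by Hoeffding's inequality and a union bound. The vectors also span $\mathbb R^p$ with probability $1-o(1)$, since each lies in a given proper subspace with probability at most $1/2$.

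Fix vectors with these three properties. The cone $C=\{(t,z):t\ge0,\ z\in tV\}$ gives a $\theta$-gadget with $d=p+1\le n$. It has one inequality for each facet of $V$, so $m_0\le(2N)^p$. Lemma 5.2 gives the hard pair, and Theorem 4.2 gives the matching lower bound. ∎

### 5.4 LPs with $2n+1$ constraints

We now construct a gadget with only $2d$ inequalities. Its solutions are indicator vectors of lines in a finite geometry. Each variable is nonnegative and is bounded by a multiple of the total weight of its neighborhood. Since neighborhoods overlap little, many variables can be large at once only by filling out whole lines.

**The geometry.** Let $q>3$ be a prime and $2\le\ell\le q$, and regard $[\ell]$ as a subset of $\mathbb F_q$. The set of *points* is $U=[\ell]\times\mathbb F_q^3$, so $p=|U|=\ell q^3$. For each $i=(o,\gamma)\in\mathbb F_q^3\times\mathbb F_q$, define the *line*
$$S_i=\big\{\big(l,\ o+l(\gamma,\gamma^2,\gamma^3)\big):l\in[\ell]\big\}.$$
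There are $N=q^4$ lines. Each point lies on exactly one line with each direction $\delta(\gamma)=(1,\gamma,\gamma^2,\gamma^3)$.

Given signs $\epsilon_{ia}$ for $a\in S_i$, let $v_i$ have entries $\epsilon_{ia}/\sqrt\ell$ on $S_i$ and zeros elsewhere. The set of *signed points* is $W=U\times\{\pm1\}$. The *signed lines* are
$$L_{i,s}=\{(a,s\epsilon_{ia}):a\in S_i\},\qquad s\in\{\pm1\}.$$
Two distinct points, or signed points, are *adjacent* if they share a line, or signed line. Let $\Gamma(w)$ consist of $w\in W$ and its neighbors.

**Lemma 5.5.** For every choice of signs, the following hold.

1. Distinct signed lines share at most one signed point.
2. A common neighbor of two distinct elements of a signed line lies on that signed line.
3. Two distinct non-adjacent signed points have at most two common neighbors.

Moreover, if $q=\Theta(\ell^2)$ and $\ell$ is large, the signs can be chosen so that the $v_i$ are $O(\ell^{-1/4})$-rigid.

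*Proof.* We first verify properties 1–3 without signs. Any four distinct directions $\delta(\gamma)$ are linearly independent, by the Vandermonde determinant. The difference of two adjacent points determines their direction, which gives property 1.

For property 2, suppose that a common neighbor lay off the line. Then the direction of that line would be a linear combination of at most two other directions, which is impossible.

For property 3, a common neighbor of non-adjacent points $a,a'$ expresses $a'-a$ as a sum of nonzero multiples of two distinct directions. By independence, the two summands are unique up to order. There are therefore at most two common neighbors.

We next add the signs. The two signed copies of a line are disjoint, and together they cover all signed points above it. Hence property 1 persists. Also, forgetting signs maps the neighbors of $(a,s)$ bijectively onto those of $a$, which gives property 2.

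For property 3, let $w,w'$ be distinct and non-adjacent. If they lie above the same point, the bijection rules out a common neighbor. If they lie above adjacent points, a common neighbor would lie above the same line, and its signed copy of that line would contain both $w$ and $w'$. This is impossible. In the remaining case, the bijection and the unsigned property give the bound of two.

It remains to prove rigidity. Distinct lines share at most one point, so $|v_i^\top v_{i'}|\le1/\ell$. Fix a projector $\Pi$ of rank $r\le p/4$. For $l\in[\ell]$, let $\phi_l:\mathbb F_q^3\to[0,1]$ list the diagonal entries of $\Pi$ on $\{l\}\times\mathbb F_q^3$. Let $\sigma_l^2$ be the variance of $\phi_l$ under the uniform distribution. For uniform $i=(o,\gamma)$, we have
$$d_i(\Pi)=\frac1\ell\sum_l\phi_l\big(o+l(\gamma,\gamma^2,\gamma^3)\big),\qquad\mathbb E_i\,d_i(\Pi)=\frac rp,\qquad\frac1\ell\sum_l\sigma_l^2\le\frac rp .$$

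Weil's bound [6] states that $|\mathbb E_\gamma\,e^{2\pi\mathrm if(\gamma)/q}|\le2/\sqrt q$ for every nonconstant polynomial $f$ over $\mathbb F_q$ of degree at most three. By Fourier expansion, the covariance of the summands with indices $l\ne l'$ is
$$\sum_{\xi\ne0}\hat\phi_l(\xi)\,\overline{\hat\phi_{l'}(\xi)}\ \mathbb E_\gamma\,e^{2\pi\mathrm i(l-l')(\xi_1\gamma+\xi_2\gamma^2+\xi_3\gamma^3)/q}.$$
Its absolute value is at most $2\sigma_l\sigma_{l'}/\sqrt q$, by the Cauchy–Schwarz inequality and Parseval's identity. Thus
$$\mathrm{Var}_i\,d_i(\Pi)\le\Big(\frac1\ell+\frac2{\sqrt q}\Big)\frac rp .$$
By Chebyshev's inequality, at most $O(1/\ell)\,Nr/p$ indices have $d_i(\Pi)>1/2$.

Choose the signs by Lemma 5.3 with $T=\lceil\sqrt\ell\rceil$, so that $\mu=O(\ell^{-1/4})\le1/4$. Since $N/p=q/\ell=\Theta(\ell)$, that lemma excludes at most $3Tr=O(\ell^{-1/2})\,Nr/p$ further indices. Both conditions of Definition 5.1 therefore hold with $\theta=O(\ell^{-1/4})$. ∎

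**The cone.** Let $d=|W|=2p$, and define
$$C=\{x\in\mathbb R^W:\ x_w\ge0\ \text{ and }\ \ell x_w\le x(\Gamma(w))\ \text{ for all }w\in W\}.$$
This cone has $2d$ inequalities and contains the indicator vector $\mathbf 1_L$ of every signed line $L$. It is full-dimensional, since the all-ones vector satisfies every inequality strictly.

The next lemma shows that every element of $C$ is close to a short combination of signed lines. The error should be compared with $\|\mathbf 1_L\|^2=\ell$.

**Lemma 5.6.** Let $\ell\ge36$, and let $x\in C$ satisfy $x(W)=\ell$. There are coefficients $\lambda_L\ge0$ with $\sum_L\lambda_L\le2$ such that
$$\Big\|x-\sum_L\lambda_L\mathbf 1_L\Big\|^2=O(\sqrt\ell).$$

*Proof.* In this proof, all points and lines are signed. The constraints imply $0\le x_w\le1$. Put $\tau=3/\sqrt\ell$. We begin with two observations.

First, $x$ is nearly constant on every line $L$. Let $\bar x_L=x(L)/\ell$. For $w\in L$, the constraint at $w$ gives $x_w-\bar x_L\le x(\Gamma(w)\setminus L)/\ell$. The sets $\Gamma(w)\setminus L$ for $w\in L$ are disjoint by property 2. Since the deviations $x_w-\bar x_L$ sum to zero over $L$,
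$$\sum_{w\in L}(x_w-\bar x_L)_+\le1,\qquad\sum_{w\in L}(x_w-\bar x_L)^2\le\sum_{w\in L}|x_w-\bar x_L|\le2.\tag{4}$$

Second, we have the following counting bound for $\alpha\in[\tau,1]$.

> $(*)$ If some subsets of $W$ each have $x$-weight at least $\alpha\ell$ and pairwise share at most two points, then there are fewer than $2/\alpha$ of them.

Otherwise, take $h=\lceil2/\alpha\rceil\le3/\alpha\le\sqrt\ell$ of these sets. By the Bonferroni inequality, their union has weight at least $h\alpha\ell-h(h-1)>\ell$. This contradicts $x(W)=\ell$.

Call a line $L$ *heavy* if $\bar x_L\ge\tau$. By $(*)$, there are fewer than $\sqrt\ell$ heavy lines. Set $\lambda_L=\bar x_L$ for heavy lines and $\lambda_L=0$ for the others. Property 1 and the Bonferroni inequality give $\ell\sum_L\lambda_L\le\ell+\ell/2$, so $\sum_L\lambda_L\le2$. Let $\tilde x=\sum_L\lambda_L\mathbf 1_L$.

*Points on heavy lines.* For such a point $w$, let $L(w)$ be a line through $w$ with the largest coefficient. Then
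$$(x_w-\tilde x_w)^2\le2(x_w-\lambda_{L(w)})^2+2\Big(\sum_{L\ni w,\ L\ne L(w)}\lambda_L\Big)^2 .$$
By (4), the first terms sum to at most $4\sqrt\ell$.

Since $\lambda_L^2\le\lambda_L\lambda_{L(w)}$, the last square is at most the sum of $\lambda_L\lambda_{L'}$ over ordered pairs of distinct lines through $w$. Each pair meets in at most one point. Hence the second terms sum to at most $2(\sum_L\lambda_L)^2\le8$.

*Points on no heavy line.* Here $\tilde x_w=0$. Let $W_\alpha$ be the set of these points with $x_w\ge\alpha$. We claim that
$$|W_\alpha|\le8/\alpha^3\qquad\text{for }2\tau\le\alpha\le1.\tag{5}$$

For $w\in W_\alpha$, the set $\Gamma(w)$ has weight at least $\alpha\ell$. By property 3 and $(*)$, every pairwise non-adjacent subset of $W_\alpha$ therefore has fewer than $2/\alpha$ points.

Fix $w\in W_\alpha$. Neighbors of $w$ on different lines through $w$ are non-adjacent, by properties 1 and 2. Thus fewer than $2/\alpha$ lines through $w$ contain another point of $W_\alpha$. None of these lines is heavy, so each has mean below $\alpha/2$. By (4), each contains at most $2/\alpha$ points of $W_\alpha$. It follows that $|\Gamma(w)\cap W_\alpha|\le4/\alpha^2$.

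As $w$ ranges over a maximal pairwise non-adjacent subset of $W_\alpha$, the sets $\Gamma(w)$ cover $W_\alpha$. This proves (5).

For smaller $\alpha$, we use $|W_\alpha|\le\ell/\alpha$. The squared error on points that lie on no heavy line is thus
$$\int_0^12\alpha|W_\alpha|\,d\alpha\le4\tau\ell+\int_{2\tau}^1\frac{16}{\alpha^2}\,d\alpha\le4\tau\ell+\frac8\tau=O(\sqrt\ell).\qquad∎$$

Combining these lemmas gives the main result.

**Theorem 5.7.** For $1\le k\le n/10$, there is a pair in $\mathbb R^n$ with at most $2n+1$ constraints that is $O(k^{27/28}/n)$-hard for $k$.

*Proof.* By Remark 3.3, we may assume that $k$ is large. By Bertrand's postulate, choose a prime $q\in[k^{2/7},2k^{2/7}]$. Put $\ell=\lceil4(k+1)/q^3\rceil$. Then
$$\ell=\Theta(k^{1/7}),\qquad q=\Theta(\ell^2),\qquad4(k+1)\le p\le5k,\qquad d=2p\le n.$$
Choose the signs as in Lemma 5.5, and define
$$t(x)=\frac{x(W)}{\ell},\qquad z(x)_a=\frac{x_{(a,1)}-x_{(a,-1)}}{\sqrt\ell}\quad(a\in U).$$

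We have $t(\mathbf 1_{L_{i,s}})=1$ and $z(\mathbf 1_{L_{i,s}})=sv_i$. By convexity, the left inclusion in (2) holds. The map $z$ has operator norm $\sqrt{2/\ell}$, so Lemma 5.6 gives
$$z(x)\in2V+O(\ell^{-1/4})B_2\qquad\text{for all }x\in C\text{ with }t(x)=1 .$$

Rigidity is preserved when $\theta$ increases. We thus obtain a $\theta$-gadget with $\theta=O(\ell^{-1/4})=O(k^{-1/28})\le1/50$ and $m_0=2d$. Lemma 5.2 yields a pair with $2Jd+1+2(n-Jd)=2n+1$ constraints. Its hardness parameter is $O(\theta d/n)=O(k^{27/28}/n)$. ∎

## 6 Conclusion

We have studied the quality of the best shared projection for LPs over a fixed region. The proportional law for packing LPs fails by a power of $k$ once $2n+1$ general constraints are allowed. The worst-case ratio is $\tilde\Theta(\sqrt k/n)$ over all polytopes and $\tilde\Theta(\sqrt{k/n})$ over symmetric polytopes with polynomially many constraints. Gaussian projections attain both rates after a change of coordinates that depends only on the region. In these two classes, data can therefore improve the worst-case guarantee by at most a logarithmic factor. Preconditioned Gaussian projections are a natural baseline for learned ones.

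## 7 Limitations and discussions

We have not determined the worst-case ratio for general LPs with polynomially many constraints. Our bounds place it between $\tilde\Omega(k^{1/2}/n)$ and $O(k^{27/28}/n)$. The geometry in Section 5.4 was chosen for a short proof, and we do not expect its exponent to be optimal. The supports are explicit, but the signs are random.

Our results concern worst-case distributions and include no experiments. They are consistent with the high ratios observed in [20], where the instances are mostly small perturbations of one LP. Guarantees for such concentrated distributions would require a separate analysis.

Finally, our hard instances apply to one subspace shared by all costs. They do not constrain instance-dependent projections [13], for which a single column pointing to an optimal solution suffices in principle.

# Appendix

## A Proof of the upper bound for symmetric regions

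We prove Theorem 4.3 using the following result on random sign vectors [10, 17]. There are absolute constants $C_0,c_0>0$ such that, for large $n$ and $C_0n\le M\le2^n$, some $a_1,\dots,a_M\in\{\pm1\}^n$ satisfy
$$\mathrm{conv}\{\pm a_j\}\supseteq c_0\big(B_\infty\cap\sqrt{\log(M/n)}\,B_2\big).$$

Take $M=\lfloor m/2\rfloor$ and $K=\{x:|a_j^\top x|\le1\text{ for all }j\}$. Put $\varepsilon=1/\sqrt{\log(M/n)}$, which is $O(1/\sqrt{\log m})$ because $m\ge n^2$. Taking polars gives
$$B_1\subseteq K\subseteq c_0^{-1}(B_1+\varepsilon B_2).$$
Let $c$ be uniform on $\{\pm e_i\}$. Then $\mathbb E\,c=0$ and $h_K(c)\ge1$.

Fix a subspace $F$ of dimension $1\le r\le k+1$, and let $Q=F\cap(B_1+\varepsilon B_2)$. Apply John's decomposition (1) (see also [12]) within $F$, using the inner product defined by the minimum-volume ellipsoid containing $Q$. This gives points $x^j\in Q$ and weights $\beta_j>0$ with $\sum_j\beta_j=r$ such that, for every coordinate $i$,
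$$\max_{x\in Q}x_i^2\le\sigma_i^2:=\sum_j\beta_j(x_i^j)^2 .$$

Write $x^j=y^j+z^j$ with $y^j\in B_1$ and $z^j\in\varepsilon B_2$. Using $|x_i^j|\le\sigma_i$ for the first part and the Cauchy–Schwarz inequality for the second, we get
$$\sigma_i^2=\sum_j\beta_jx_i^j(y_i^j+z_i^j)\le\sigma_i\sum_j\beta_j|y_i^j|+\sigma_i\Big(\sum_j\beta_j(z_i^j)^2\Big)^{1/2}.$$
Divide by $\sigma_i$ when it is nonzero, and sum over $i$. Another application of the Cauchy–Schwarz inequality gives $\sum_i\sigma_i\le r+\varepsilon\sqrt{rn}$. Therefore,
$$\mathbb E\,h_{K\cap F}(c)\le\frac1{c_0n}\sum_i\sigma_i=O\Big(\frac kn+\sqrt{\frac{k}{n\log m}}\Big).$$
For $k\le n/\log m$, the second term dominates, and Theorem 4.2 gives the matching lower bound. ∎
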